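# Near-Optimality of Adaptive Discretization on Almost Every Hölder Instance of Online Task Assignment With Matroid Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive discretization is used in context-aware task assignment because it should exploit easy instances. We ask whether any other policy can exploit them better. We consider workers with contexts in a doubling metric space, an arbitrary sequence of arrivals fixed in advance, teams of bounded size chosen under budget or matroid constraints, symmetric rewards with slopes bounded above and below, and Bernoulli semi-bandit feedback. The expected performance is any Lipschitz function plus an arbitrarily small random $\beta$-Hölder series, where $0<\beta<1$. We prove that, for every competing policy and with probability tending to one over the instance, the regret of a simple optimistic algorithm is at most $T^{\epsilon}$ times the sum of $\sqrt T$ and the competitor's regret on the same instance, for any $\epsilon>0$. The competitor may know all future arrivals and the law of the instance, whereas the algorithm knows only a Hölder bound. The proof identifies an explicit quantity that determines the attainable regret to this accuracy. We evaluate it for two arrival models. With a dense crowd, the dimension of the workers' contexts disappears from the optimal exponent.**

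***Index Terms*—Crowdsourcing, task assignment, volatile bandits, adaptive discretization, instance optimality.**

## I. INTRODUCTION

A mobile crowdsourcing platform receives tasks one after another and gives each of them to a few of the workers who are present. A worker's performance depends on side information, such as location, device and task type. The platform must learn this dependence while the pool of workers keeps changing.

Elahi, Nika and Tekin [1] model this problem as a contextual combinatorial volatile multi-armed bandit (MAB). Their algorithm, AOM-MC, combines optimism with adaptive discretization. Its regret is $\tilde O(T^{(\bar D+1)/(\bar D+2)+\epsilon})$, where the approximate optimality dimension $\bar D$ is meant to reflect how benign the arrivals and rewards are.

Two questions remain. What determines the difficulty of a given instance? Does optimism attain that difficulty, or could a different policy do much better?

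The dimension $\bar D$ does not answer the first question. For single-worker teams on a cube, it is already maximal when two rounds have different optimal rewards. More fundamentally, difficulty depends on the order of the arrivals. A region may be learned at no cost in early rounds, where it is the obvious choice, before it is ever involved in a close decision. A policy that knows the future can also time its exploration. The answer to the second question is not obvious either, since optimism is not instance-optimal even in linear bandits [2].

No algorithm can match every policy on every instance, because a policy may guess the instance. We show that such successes are confined to a negligible set. The main contributions, for the model of Section III, are as follows.

- We define the *contested cost* $\mathcal C_T(\mu)$ of a performance function $\mu$ and an arrival sequence. An optimistic algorithm, Ball-UCB, has regret $O(\mathcal C_T(\mu)+\sqrt T)$ for every Hölder $\mu$.
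- We prove that every policy pays the contested cost, up to a factor $T^{o(1)}$ and an additive $\sqrt T$, on almost every randomly perturbed $\mu$. No consistency or minimax property is required of the policy.
- We obtain the exact almost-everywhere regret exponents for a dense crowd and for a crowd of two random workers.

The model is narrower than that of [1] in the feasible teams and rewards that it allows. In particular, we do not treat NP-hard assignment problems.

Section II reviews related work, and Section III gives the model. Section IV describes the algorithm. Section V states the main results, Section VI applies them, and Section VII concludes. The main proofs are in the appendices.

## II. RELATED WORK

### A. Related Work in Crowdsourcing

Context-aware worker selection with a uniform partition is studied in [3]. Volatile arms with submodular rewards are treated in the same way in [4], and adaptive partitions are introduced for this setting in [1], [5]. These works bound the regret of their own algorithms from above.

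### B. Related Work in MAB

Zooming and hierarchical methods [6]–[8] have regret bounds in terms of the number of near-optimal regions. The corresponding lower bounds concern the worst instance in a class. Lower bounds for individual instances follow Lai and Robbins [9] in restricting the competitor to be consistent. They are known for finitely many Lipschitz arms [10]. For a fixed continuum of arms, Potfer and Perchet [11] give an integral upper bound and match its large-gap part for minimax-consistent policies.

Unrestricted competitors have been considered on average over a prior. Scarlett [12] obtains nearly tight bounds in one dimension. Sellke and Valiant [13] show that Thompson sampling is 2-competitive for the number of mistakes with independent arms. Such averages may be dominated by rare instances, so they do not give a comparison on individual instances.

TABLE I. COMPARISON WITH RELATED WORK

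| Work | Arms | Lower bound concerns | Competitors |
|---|---|---|---|
| [1], [5] | Volatile | None given | None |
| [8] | Context-dependent | Worst case in a class | All |
| [10] | Fixed, finite | Each instance | Consistent |
| [11] | Fixed | Each instance, large gaps | Minimax-consistent |
| [12], [13] | Fixed | Prior average | All |
| This work | Volatile | Almost every instance | All |

Several ingredients are borrowed. The index is a variant of zooming [6] and nearest-neighbor UCB [14], combined with greedy selection as in matroid bandits [15]. Random perturbations as a notion of typicality come from prevalence [16] and smoothed analysis [17]. The proof of Lemma 3 adapts the random-order argument of the satisfiability coding lemma [18].

## III. SYSTEM MODEL

### A. The Tasks and the Workers

In round $t$, a task arrives with a finite set $\mathcal W_t$ of available workers. Worker $w$ has a joint task-worker context $x_{t,w}$ in a compact metric space $(\mathcal X,d)$ of diameter at most one. The platform selects a *team* $S_t$ from a known family $\mathcal S_t$. We identify workers with their contexts, counted with multiplicity. The arrival sequence is arbitrary and is fixed before the performance function is drawn.

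### B. Task and Worker Properties

Let $\mu(x)$ be the unknown expected performance in context $x$.

*Assumptions.*

- **A1** $\mathcal S_t$ is the set of bases of a matroid on $\mathcal W_t$ with rank between $1$ and $K$.
- **A2** The platform observes the performances of the selected workers. Given the past and the selection, they are independent Bernoulli variables with means $\mu(x_{t,w})$.
- **A3** The expected reward is a symmetric function $u_t$ of the team's expected performances. On an interval containing all possible values of $\mu$, increasing one argument by $s$ increases $u_t$ by between $s/B$ and $Bs$.
- **A4** An $\ell$-separated subset of a ball of radius $R\ge\ell$ has at most $C_{\mathcal X}(R/\ell)^D$ points.

A1 covers the selection of any $m_t$ workers, where $m_t$ is set by the task budget, as well as regional quotas. A3 covers the total performance and, for means bounded away from one, the probability that at least one worker succeeds.

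### C. The Learning Problem

The regret $R_\pi(T,\mu)$ of a policy $\pi$ is its expected loss of reward in $T$ rounds relative to the best team in each round. The expectation is over the performances and the policy's randomization, with $\mu$ fixed.

Write $f(S)=\sum_{x\in S}f(x)$, and define the *gap*
$$\Delta_t(S)=\max_{S'\in\mathcal S_t}\mu(S')-\mu(S).$$
The sorted weights of a greedy basis dominate those of every other basis [19]. Hence the loss of reward lies between $\Delta_t(S_t)/B$ and $B\Delta_t(S_t)$, and it suffices to work with gaps. A team is *$g$-good* if its gap is at most $g$.

### D. Typical Performance Functions

Let $\ell_j=2^{-j}$ and fix a maximal $\ell_j$-separated set for every $j\ge0$. Its points are the centers $p_v$ of the *nodes* $v\in\mathcal V_j$ of level $j$. For such a node, put $\ell_v=\ell_j$ and
$$B_v=B(p_v,2\ell_v),\qquad \psi_v(x)=\min\Big\{1,\Big(2-\frac{d(x,p_v)}{2\ell_v}\Big)_+\Big\}.$$
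Balls are closed. The bump $\psi_v$ equals one on $B_v$ and vanishes outside $B(p_v,4\ell_v)$. A team *touches* $v$ if $\psi_v(S)>0$.

*Definition 1:* Fix a Lipschitz function $\mu_0:\mathcal X\to(0,1)$ and numbers $\beta,\sigma\in(0,1)$ and $\lambda\ge1$. Let $r_j=\sigma\ell_j^\beta$, and write $r_v=r_j$ for $v\in\mathcal V_j$. The *perturbed performance function* is
$$\mu=\mu_0+\sum_v\xi_v\psi_v .$$
The $\xi_v\in[-r_v,r_v]$ are independent, with densities between $1/(2\lambda r_v)$ and $\lambda/(2r_v)$. The amplitude $\sigma$ is any number small enough that all these functions take values in a fixed compact subinterval of $(0,1)$.

Uniform coefficients are the basic example. "Almost every $\mu$" refers to any one of these laws.

Constants $C,c$ may depend on the parameters above. They never depend on $T$, the arrivals, the number of workers or the policy. By A4,
$$\sum_{v\in\mathcal V_j}r_v|\psi_v(x)-\psi_v(y)|\le Cr_j\min\{1,d(x,y)/\ell_j\}.\tag{1}$$
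Summing over $j$ gives a constant $\nu$ such that every realization satisfies
$$|\mu(x)-\mu(y)|\le\nu\,d(x,y)^\beta.\tag{2}$$
This is the Lipschitz assumption of [1] for the metric $\nu d^\beta$.

## IV. A CONTEXT-AWARE TASK ASSIGNMENT ALGORITHM

Ball-UCB evaluates each worker at the resolution that gives the smallest upper confidence bound. AOM-MC credits an observation to one cell of a partition. Ball-UCB credits it to every ball that contains it, so no information is lost at cell boundaries.

Let $N_t(v)$ and $\hat\mu_t(v)$ be the number and the average of the performances observed in $B_v$ before round $t$. Level $j$ is *active* if $\ell_j^{-2\beta}\le Kt$. Let $a_t$ be the number of nodes at active levels, and put $\alpha_t=\log(2Kt^3a_t)$. With $v_j(x)$ a nearest level-$j$ node to $x$, the index is
$$I_t(x)=\min_{j\text{ active}}\Big\{\hat\mu_t(v_j(x))+\sqrt{\frac{\alpha_t}{2N_t(v_j(x))}}+\nu(3\ell_j)^\beta\Big\}.\tag{3}$$
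A term with no observations is infinite.

**Algorithm 1: Ball-UCB.** Input: $\mathcal X,K,\beta,\nu$. For $t=1,2,\dots$:

1. Observe the available workers and compute (3).
2. Select greedily a team $S_t\in\mathcal S_t$ of largest total index.
3. Observe the performances and update every ball that contains a selected context.

## V. THEORETICAL PERFORMANCE ANALYSIS

### A. Optimality on Almost Every Instance

A competing policy may depend on the entire arrival sequence, on $\mu_0$ and on the law of $\xi$. It learns about the realized $\xi$ only through A2.

***Theorem 1:*** *Assume A1–A4 and draw $\mu$ as in Definition 1. For every $\epsilon\in(0,1)$ there is $T_0$ such that, for every $T\ge T_0$, every arrival sequence and every policy $\pi$,*
$$R_{\text{Ball-UCB}}(T,\mu)\le CT^{\epsilon}\big(R_\pi(T,\mu)+\sqrt T\big)$$
*with probability at least $1-T^{-\epsilon/5}$ over $\mu$. If the arrival sequence is infinite and $\pi$ does not depend on the horizon, then for almost every $\mu$,*
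$$R_{\text{Ball-UCB}}(T,\mu)\le T^{o(1)}\big(R_\pi(2T,\mu)+\sqrt T\big).$$

Thus, above the exponent $1/2$, no policy improves on the regret exponent of Ball-UCB on a set of positive probability. The exceptional set may depend on the policy and the arrivals.

To define the quantity behind this result, call a pair $(t,k)$ with $t\le T$ and $1\le k\le K$ a *slot*. Slots are ordered lexicographically. For $Z\subseteq\mathcal X$, let

- $V(Z,g)$ be the set of slots $(t,k)$ such that *some* $g$-good team in round $t$ has at least $k$ workers in $Z$;
- $U(Z,g)$ be the set of slots for which *every* $g$-good team does.

Slots in $U$ are free observations, and slots in $V\setminus U$ are close decisions. Let $J_n(V,U)$ consist of those among the first $n$ slots of $V\cup U$ that are not in $U$. Put $\delta_n(V,U)=|J_n(V,U)|$.

*Definition 2:* Let $C_*$ be a sufficiently large constant. Set $g_j=C_*\ell_j^\beta$, $n_j=\lceil C_*\ell_j^{-2\beta}\log T\rceil$, $\bar j=\lceil(\log_2T)/(2\beta)\rceil$ and $\hat B_v=B(p_v,400\ell_v)$. The *contested cost* is
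$$\mathcal C_T(\mu)=\sum_{j=0}^{\bar j}\ell_j^\beta\sum_{v\in\mathcal V_j}\delta_{n_j}\big(V(B_v,g_j),U(\hat B_v,g_j)\big).$$

It charges a close decision only if the region concerned has not yet had enough cheap opportunities to be learned.

***Theorem 2:*** *Under A1–A4, for every $\mu$ satisfying (2), every arrival sequence and every $T\ge2$,*
$$R_{\text{Ball-UCB}}(T,\mu)\le C\big(\mathcal C_T(\mu)+\sqrt T\big).$$

***Theorem 3:*** *In the setting of Theorem 1, for $T\ge T_0$ and every policy $\pi$, with probability at least $1-T^{-\epsilon/5}$,*
$$\mathcal C_T(\mu)\le T^\epsilon\big(R_\pi(T,\mu)+\sqrt T\big).$$

These two results give the first part of Theorem 1. The second part follows from the Borel–Cantelli lemma along powers of two, for each rational $\epsilon$, and the monotonicity of regret in $T$.

*Sketch of proof.* Ball-UCB errs only in regions that it has rarely sampled. If such a region offered many free observations, the algorithm must have missed them by making much larger errors, which absorb the smaller ones.

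For the lower bound, a testing argument shows that all policies pay for *very* close decisions. Most decisions counted in $\mathcal C_T$ are not that close. We therefore deform $\mu$ near one ball, so that the ball first loses and then wins all its close decisions. Very close decisions must occur along the way. This relates the two counts on different instances. A bound on the total influence of the coefficients then transfers the relation to a single instance. Appendices A and B give the full proofs. ∎

### B. Computation and Memory Overhead

There are $O(\log t)$ active levels, and each observation belongs to $O(1)$ balls per level. Hence $O(KT\log T)$ statistics suffice. On a cube with regular grids, the indices in round $t$ take $O(|\mathcal W_t|\log t)$ operations, followed by one greedy selection. Activating a new level requires one pass over the stored observations.

## VI. EXACT EXPONENTS FOR TWO ARRIVAL MODELS

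Let $\mathcal X=[0,1]^D$ with the maximum norm, and let the platform select any one available worker. Arrivals are random and independent of $\mu$, and regret is conditional on them.

*Model I (dense crowd).* Here $D=d_1+d_2$ with $d_1,d_2\ge1$. Task contexts are i.i.d. uniform on $[0,1]^{d_1}$. The worker contexts available in round $t$ form a prescribed $t^{-1/\beta}$-dense subset of $[0,1]^{d_2}$.

*Model II (two workers).* Here $D\ge2$, and each round offers two independent uniform contexts.

***Corollary 1:*** *Draw $\mu$ as in Definition 1, and let*
$$\gamma=\frac{d_1+\beta}{d_1+2\beta}\ \text{ in Model I},\qquad \gamma=\frac{D}{D+2\beta}\ \text{ in Model II}.$$
*Almost surely, Ball-UCB has regret $T^{\gamma+o(1)}$. Every horizon-independent policy almost surely has regret at least $T^{\gamma-o(1)}$.*

In both models, the exponent obtained from $\bar D$ is the larger number $(D+\beta)/(D+2\beta)$.

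*Proof.* Since $\gamma>1/2$, it suffices to show that $\mathcal C_T=T^{\gamma+o(1)}$ almost surely along powers of two. Let $H_j$ be the inner sum in Definition 2. The estimates below fail with probabilities that are summable along this sequence.

*Model I.* Lemma 3 in Appendix B gives $H_j\le T^{1+o(1)}$. It also shows that the rounds before $\sqrt T$ contribute at most $T^{1/2+o(1)}$.

Apply that lemma to auxiliary rounds, one for each task in a grid of mesh $\ell_j$, with workers on a grid of the same mesh. After round $\sqrt T$, each $g_j$-good worker is within $\ell_j$ of an $O(g_j)$-good auxiliary worker. Only $T^{o(1)}\ell_j^{-d_1}$ nodes are therefore involved, and
$$H_j\le T^{o(1)}\min\{T,\ \sqrt T+\ell_j^{-d_1}n_j\}.$$
Summing with weights $\ell_j^\beta$ gives the upper bound.

For the lower bound, take $\ell_j\asymp T^{-1/(d_1+2\beta)}$. By the Chernoff bound, each $\hat B_v$ contains available workers in at most $n_j$ rounds, so the truncation in $\delta_{n_j}$ has no effect. For $t\ge T/2$, some worker is at distance between $402\ell_j$ and $404\ell_j$ from the best one, and is $g_j$-good. Hence $H_j\ge T/2$.

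*Model II.* Let $X$ be uniform, and let $I$ be an interval of length $g_j$. Given $x_1,\dots,x_p$, some bump of radius comparable to $\min_{i<p}d(x_i,x_p)$ equals one at $x_p$ and vanishes at the other points. Conditional on all other coefficients, $\mu(x_p)\in I$ has probability at most $Cg_j\max_{i<p}d(x_i,x_p)^{-\beta}$.

Induction and integration over the points bound the $p$th moment of $\mathbb P_X(\mu(X)\in I)$ by $(Cpg_j)^p$. Taking $p\asymp\log T$ and a grid of intervals shows that all such intervals have mass at most $\phi=Cg_j\log T$.

Let $G$ be the distribution function of $\mu(X)$. For a node $v$, a round gives a slot in $V\setminus U$ with probability at most $C\ell_j^D\phi$. It gives a slot in $U$ with probability at least $c\ell_j^DG(\mu(p_v)-2g_j)$. The expected contribution of $v$ is thus at most
$$C\min\big\{T\ell_j^D\phi,\ n_j,\ n_j\phi/G(\mu(p_v)-2g_j)\big\}.$$
For $x\in B_v$ we have $G(\mu(p_v)-2g_j)\ge G(\mu(x))-3\phi$. Also, $\mathbb P(G(\mu(X))\le s)\le s$. Comparing the sum over nodes with an integral and applying Markov's inequality gives
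$$H_j\le T^{o(1)}g_j\min\{T,\ \ell_j^{-D}n_j\},$$
which yields the upper bound.

At $\ell_j\asymp T^{-1/(D+2\beta)}$ the truncation again has no effect. By the Cauchy–Schwarz inequality, the two means are within $g_j$ of each other with probability at least $g_j/2$. The two contexts are within $401\ell_j$ with probability $O(\ell_j^D)=o(g_j)$. Hence $H_j\ge cTg_j$. ∎

## VII. CONCLUSION

For matroid-constrained assignment with arbitrary arrivals, the contested cost determines the regret attainable on almost every perturbed Hölder instance, up to subpolynomial factors and a $\sqrt T$ term. Optimism with overlapping balls attains it without knowing the arrivals or the law of the instance. We have not settled what happens below $\sqrt T$, for general feasible families, or for $\beta\ge1$.

## APPENDIX A: PROOF OF THEOREM 2

All sets of slots below are closed under decreasing $k$. A subscript $\tau$ restricts a set to the rounds up to $\tau$.

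***Lemma 1:*** *We have*
$$\delta_n(V,U)=\max_{0\le\tau\le T}\min\{|(V\setminus U)_\tau|,\ n-|U_\tau|\}.\tag{4}$$
*Hence $\delta_n$ increases with $V$ and $n$ and decreases with $U$. The set $J_n(V,U)$ also decreases with $U$, and*
$$\delta_n(V,U)\le\delta_n(V,X)+\delta_n(X,U).$$

*Proof.* Suppose the minimum in (4) is $c>0$ for some $\tau$. Then the first $c$ slots of $V\setminus U$ have rank at most $n$ in $V\cup U$. Conversely, let $\tau$ be the round of the last slot of $J_n$, or zero if there is none. All of $U_\tau$ precedes that slot, so the minimum is at least $|J_n|$.

Enlarging $U$ can only increase ranks, which proves the claim about $J_n$.

For the triangle inequality, let $\tau$ attain $c=\delta_n(V,U)$, and put $e=|(X\setminus U)_\tau|$. Then (4) gives $\delta_n(X,U)\ge\min\{e,c\}$ and $\delta_n(V,X)\ge c-e$. ∎

For $0\le\rho\le1/2$, let $B_v^\rho$ and $\hat B_v^\rho$ be the balls around $p_v$ of radii $(2-\rho)\ell_v$ and $(400+\rho)\ell_v$. With $n$ understood, put
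$$c_v^\rho(g,g')=\delta_n\big(V(B_v^\rho,g),U(\hat B_v^\rho,g')\big),\qquad c_v=c_v^0.$$
This count increases with $g$ and $g'$ and decreases with $\rho$.

A set of nodes is *$m$-dense* on a range of levels if, for every $x$ and every $m$ consecutive levels in that range, it contains a node $w$ at one of those levels with $d(x,p_w)\le5\ell_w/4$. The set of all nodes is 1-dense.

***Lemma 2:*** *Let $Z$ contain the closed $\ell_i$-neighborhood of $Y$. Let $\mathcal N$ be an $m$-dense set of nodes on the levels $i,\dots,i+33K^2m$. Then*
$$\delta_n\big(V(Y,g),U(Z,g')\big)\le K\sum_{w\in\mathcal N:\,p_w\in Z}c_w^{1/2}(g,g').$$

*Proof.* Let $c$ be the left side, attained at $\tau$ in (4). In at least $c/K$ rounds up to $\tau$, there are a $g$-good team $S$ and a $g'$-good team $S'$ with $|S\cap Y|>|S'\cap Z|$.

Fix such a round. The members of $S\cup S'$ have at most $2K^2$ pairwise distances. For some $a=i+s(m+10)$ with $0\le s\le2K^2$, none of these distances lies in $(\ell_{a+m+10},\ell_a]$. The members therefore split into clusters of diameter at most $\ell_{a+m+10}$ that are more than $\ell_a$ apart.

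The clusters that meet $Y$ lie in $Z$. One of them thus has more members of $S$ than of $S'$. Pick $x\in Y$ in it. Then pick $w\in\mathcal N$ at a level from $a+9$ to $a+m+8$ with $d(x,p_w)\le5\ell_w/4$.

The cluster lies in $B_w^{1/2}$. Moreover, $\hat B_w^{1/2}\subseteq B(x,\ell_a)\subseteq Z$, and this ball meets no other cluster. So the round has a slot in $V(B_w^{1/2},g)\setminus U(\hat B_w^{1/2},g')$.

If $w$ is picked in $m_w\ge1$ rounds, then (4) and $U(\hat B_w^{1/2},g')\subseteq U(Z,g')$ give $c_w^{1/2}\ge\min\{m_w,c\}$. Sum over $w$. ∎

*Proof of Theorem 2.* Apply the Azuma–Hoeffding inequality, with a union bound over nodes and sample counts. With probability at least $1-t^{-2}$, for every $x$ and every active $j$,
$$0\le I_t(x)-\mu(x)\le\sqrt{2\alpha_t/N_t(v_j(x))}+6\nu\ell_j^\beta.\tag{5}$$
Rounds in which (5) fails cost $O(1)$ in expectation.

Put $C_1=K(6\nu+2)$ and $j_0=\lceil\log_2K\rceil+33K^2$. A round satisfying (5) has *type* $j\ge1$ if $C_1\ell_j^\beta<\Delta_t(S_t)\le C_1\ell_{j-1}^\beta$. Types above $\bar j-j_0$ cost $O(\sqrt T)$ in total. Fix $j\le\bar j-j_0$. Let $s=\alpha_T\ell_j^{-2\beta}$ and $g=g_{j+j_0}$. For large $C_*$, we have $g\ge C_1\ell_{j-1}^\beta$ and $n_j\ge3s+K+2$.

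For any two bases $S,S^*$, there is a bijection $x\mapsto y(x)$ from $S\setminus S^*$ to $S^*\setminus S$ such that each $S-x+y(x)$ is a basis [20]. In a round of type $j$, there is thus a basis $S'=S_t-x+y$ with
$$\mu(y)-\mu(x)>(6\nu+2)\ell_j^\beta .$$
Greedy selection gives $I_t(x)\ge I_t(y)\ge\mu(y)$.

Charge the round to $v=v_j(x)$. By (5), $N_t(v)<s$. This is automatic if level $j$ is inactive. So the number $m_v$ of rounds charged to $v$ is at most $s+1$. Let $\tau$ be the last of them.

By (2), $y\notin B_v$. Let $Y_i=B(p_v,(1+i/K)\ell_j)$ for $0\le i\le K$. Some shell $Y_{i+1}\setminus Y_i$ contains no member of $S_t$. Both $S_t$ and $S'$ are $g$-good, so the round has a slot in $V(Y_i,g)\setminus U(Y_{i+1},g)$. There are two cases.

1. Suppose $|U(B_v,g)_\tau|\le n_j-m_v$. Then (4) gives $m_v\le\sum_i\delta_{n_j}(V(Y_i,g),U(Y_{i+1},g))$. By Lemma 2 and A4, the total of these $m_v$ is at most $C$ times the inner sums of Definition 2 at levels $j,\dots,j+j_0$.

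2. Otherwise, note that fewer than $s+K$ workers were selected from $B_v$ through round $\tau$. Hence at least $m_v$ slots $(t,k)\in U(B_v,g)$ have $|S_t\cap B_v|<k$. Each belongs to a round with $\Delta_t(S_t)>g$. A round supplies $O(1)$ such slots over all $v\in\mathcal V_j$, since an optimal team meets $O(1)$ of the balls.

Summing over types, the total gap in rounds satisfying (5) is at most
$$C\sqrt T+C\,\mathcal C_T(\mu)+C\sum_j\ell_j^\beta\,\big|\{t:\Delta_t(S_t)>g_{j+j_0}\}\big|.$$
The last term is at most $(C/C_*)\sum_t\Delta_t(S_t)$, with $C$ independent of $C_*$. For large $C_*$ it can be absorbed into the total gap. Taking expectations completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 3

Let $T$ be large and put $\omega=\lceil\sqrt{\log_2T}\rceil$. The symbol $\Lambda$ denotes a factor $2^{O(\omega)}=T^{o(1)}$ that may change between occurrences. Its implied constant may depend on those in the hypotheses of the lemma at hand. All levels used are at most $2\bar j$.

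Let $\Xi=\prod_v[-r_v,r_v]$. We display the coefficient vector as an extra argument when needed. Let $R(\xi)$ be the expected total gap of $\pi$.

The density bounds imply that, for $G\ge0$ and a fixed vector $\zeta$ with $O(\omega)$ nonzero entries,
$$\mathbb E\big[G(\xi+\zeta)\mathbf 1\{\xi+\zeta\in\Xi\}\big]\le\Lambda\,\mathbb E\,G(\xi).\tag{6}$$
Call $v$ *interior* if $|\xi_v|\le(1-2^{-\omega})r_v$.

***Lemma 3:*** *For any constant $a$, each of the following holds with probability at least $1-T^{-a}$.*

*(i) The interior nodes are $m$-dense on the levels up to $2\bar j$, where $m=O(\omega)$.*

*(ii) Given a round, a level $j$ and a number $g$ with $1/T\le g\le\Lambda r_j$, the $g$-good teams together touch at most $\Lambda$ nodes of level $j$.*

*Proof.* (i) Fix $m$ consecutive levels ending at $j$, and a center $p$ of level $j+2$. The probability that none of the nearest nodes to $p$ at these levels is interior is at most $(\lambda2^{-\omega})^m$. There are polynomially many choices, so $m=C\omega$ suffices. Every $x$ is within $\ell_j/4$ of some such $p$.

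(ii) Let $i\le j$ be the largest level with $2^{-\omega}r_i\ge4g$. If there is none, or if $i<m$, then $j=O(\omega)$ and the claim is trivial. Otherwise $j-i=O(\omega)$.

Fix a level $i'\in(i-m,i]$. Call one of its nodes $v$ *marked* if it is interior and $B_v$ meets a $g$-good team, its witness. We show that $O(\log T)$ nodes are marked. This suffices: by (i), the marked balls at these $m$ levels cover all $g$-good teams, and each meets the supports of at most $\Lambda$ bumps of level $j$.

Condition on the coefficients at the other levels. Fix a real number $y$ and an ordering of $\mathcal V_{i'}$. Assign each team to the last node that it touches. Let $\bar\xi_v$ be the largest real value of $\xi_v$ for which all teams assigned to $v$ have $\mu(S)\le y$, or $+\infty$ if there are none. It depends only on earlier coefficients.

Call $v$ *tight* if $\bar\xi_v-2g\le\xi_v\le\bar\xi_v\le r_v-2g$. Given the earlier coefficients, $\mathbb P(v\text{ tight})\le\lambda^2\,\mathbb P(\xi_v>\bar\xi_v)$. Successive conditioning therefore gives
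$$\mathbb E\Big[\mathbf 1\{\max_S\mu(S)\le y\}\,(1+\lambda^{-2})^{\#\text{tight}}\Big]\le1.$$

When $y-g<\max_S\mu(S)\le y$, a marked node is tight whenever its witness is assigned to it. Under a uniformly random ordering, this happens with probability at least $1/(CK)$. Apply Jensen's inequality to the ordering, and sum over the multiples $y$ of $g$. This gives
$$\mathbb E\,(1+\lambda^{-2})^{\#\text{marked}/(CK)}\le K/g+2.$$
Markov's inequality completes the proof. ∎

The next lemma shows that every policy pays for very close decisions.

***Lemma 4:*** *Let $b\ge1/T$, and let $nb^2$ be below a sufficiently small constant. Let $\mathcal N$ consist of the nodes of $O(\omega)$ levels $j$ with $2^{-\omega}r_j\ge2b$. Put $F=\sum_{w\in\mathcal N\text{ interior}}c_w(b,0)$. Then*
$$\mathbb E\,\frac{bF}{R+bn}\le\Lambda .$$

*Proof.* Fix a coefficient vector $\zeta$ and a run of the policy. Attribute round $t$ to $w$ if $S_t$ touches $w$, or if some team that is $3Kb$-good under $\zeta$ touches $w$. Let $D_t^\zeta=\sum_{s\le t}\Delta_s^\zeta(S_s)$, and define
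$$\Phi_w(\zeta)=\mathbb E_\zeta\sum_{t\text{ attributed to }w}\frac{\Delta_t^\zeta(S_t)}{bn+D_t^\zeta}.$$
The sum of these fractions over all rounds is $O(\log T)$. By Lemma 3, every round is attributed to at most $\Lambda$ nodes, except on an event of probability at most $1/|\mathcal N|$. Hence $\mathbb E\sum_w\Phi_w(\xi)\le\Lambda$.

Now fix $\xi$ and an interior $w$ with $c=c_w(b,0)>0$, attained at $\tau$ in (4). Obtain $\xi^\pm\in\Xi$ by adding $\pm2b$ to $\xi_w$. Let $k_t$ be the number of slots of $U(\hat B_w,0)$ in round $t$, so that $\sum_{t\le\tau}k_t\le n$.

Some optimal team has $\psi_w$-weight at most $k_t$. Therefore every team $S$ satisfies
$$\Delta_t^{\xi^-}(S)\ge2b\,(\psi_w(S)-k_t).\tag{7}$$
In at least $c/K$ rounds up to $\tau$, some $b$-good team has $\psi_w$-weight at least $k_t+1$. These rounds are attributed to $w$ under both $\xi^+$ and $\xi^-$. In them, $\Delta_t^{\xi^+}(S)\ge2b(k_t+1-\psi_w(S))-b$, and so
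$$\Delta_t^{\xi^+}(S)+\Delta_t^{\xi^-}(S)\ge b.\tag{8}$$

Stop at the earlier of $\tau$ and the first round in which $\sum_{s\le t}\psi_w(S_s)\ge2n$. Call this time $\tau'$. Let $A^\pm$ be the total gap attributed to $w$ under $\xi^\pm$ up to $\tau'$. By (7) if the threshold is reached, and by (8) otherwise, every run has $A^++A^-\ge bc/K$.

Under $\xi$, Markov's inequality gives $D_{\tau'}^\xi\le2R(\xi)$ with probability at least $1/2$. For one of the two signs, the event
$$\{D_{\tau'}^\xi\le2R(\xi),\ A^\pm\ge bc/(2K)\}$$
thus has probability at least $1/4$ under $\xi$.

By the chain rule, the Kullback–Leibler divergence between the stopped runs under $\xi$ and $\xi^\pm$ is at most $Cb^2(2n+K)$. By Pinsker's inequality, the event has probability at least $1/8$ under $\xi^\pm$.

In a round not attributed to $w$ under $\xi^\pm$, neither $S_t$ nor an optimal team for $\xi$ or $\xi^\pm$ touches $w$. The two gaps then coincide. It follows that $D_{\tau'}^{\xi^\pm}\le D_{\tau'}^\xi+A^\pm$. On the event above, the sum defining $\Phi_w(\xi^\pm)$ is at least $A^\pm/(bn+2R(\xi)+A^\pm)$. Since $c\le n$,
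$$\Phi_w(\xi^+)+\Phi_w(\xi^-)\ge\frac{bc}{32K\,(R(\xi)+bn)}.$$
Sum over $w$, take expectations and apply (6). ∎

For weights $f$, let $X(Z;f)$ be the set of slots $(t,k)$ such that the greedy basis in round $t$ has at least $k$ workers in $Z$. Ties are broken by a fixed order of the workers.

***Lemma 5:*** *Let $Y\subseteq Z$, and suppose that $f'-f\ge c$ on $Y$ for a real number $c$. Suppose that each $y\notin Z$ satisfies at least one of the following:*

*(a) $f'(y)-f(y)\le c$;*

*(b) $f'(y)<f'(x)$ for all $x\in Y$;*

*(c) $f(y)>f(x)$ for all $x\in Y$.*

*Then $X(Y;f)\subseteq X(Z;f')$.*

*Proof.* A worker belongs to the greedy basis exactly when it is not spanned by the workers ranked above it. Raising one weight therefore cannot remove that worker or bring in another. So the number selected from a set increases with the weights inside it and decreases with the weights outside it.

Lower $f'$ on $Z\setminus Y$ until (a) holds there. This can only shrink $X(Z;f')$, which contains $X(Y;f')$. Next lower $f'$ at workers of type (b), and raise $f$ at workers of type (c), until (a) holds for them. This does not change who is ranked above any worker in $Y$. Now $f'-c\ge f$ on $Y$ and $f'-c\le f$ elsewhere, and monotonicity applies. ∎

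***Lemma 6:*** *Fix a point $p$, a level $h\ge C\omega$ with $C$ sufficiently large, and $0<g\le\Lambda r_h$. Let $Y=B(p,\ell_h/2)$ and $Z=B(p,6\ell_h)$. There is a deterministic family of at most $\Lambda$ vectors with the following properties.*

*(i) Each vector has $\ell_1$-norm at most $\Lambda r_h$. All are supported on a fixed set of $O(\omega)$ nodes $v$, at levels between $h-O(\omega)$ and $h+O(1)$, with $d(p_v,p)\le C\ell_v$.*

*(ii) Whenever Lemma 3(i) holds, there are $\xi^+,\xi^-\in\Xi$, differing from $\xi$ by members of the family, such that*
$$V(Y,g;\xi)\subseteq X(Z;\xi^+),\qquad X(Y;\xi^-)\subseteq U(Z,g;\xi).$$

*Proof.* We construct $\xi^+$, with function $\mu^+=\mu+\varphi$, so that each $y\notin Z$ satisfies
$$\varphi(y)\le\inf_Y\varphi-2g\qquad\text{or}\qquad\mu^+(y)<\inf_Y\mu^+.\tag{9}$$
Lemma 5 then gives $X(Y;\mu+2g\mathbf 1_Y)\subseteq X(Z;\mu^+)$, and the left side contains $V(Y,g)$. The same construction for $-\mu$, with case (c) of Lemma 5, gives $X(Y;\mu^-)\subseteq X(Z;\mu-2g\mathbf 1_Z)\subseteq U(Z,g)$.

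*Construction.* We use a small constant $\eta<\beta/2$, a large integer $\kappa$, and then a large constant $C_2$. Let $j_1$ be the largest level with $r_{j_1}\ge C_2\max\{g,r_h\}$. Put $s_j=\min\{1,2^{-\eta(j_1-j)}\}$, so that $s_jr_j\ge r_{j_1}$ for $j\le j_1$.

By Lemma 3(i), there is an interior node $v^*$ at a level $j^*\in[j_1-O(\omega),j_1)$ such that $d(p,p_{v^*})\le5\ell_{j^*}/4$ and $(C_2+2)s_{j^*}\le2^{-\omega}$.

Define a target vector by $\xi_v^*=r_v$ if $v=v_j(p)$ for some $j\le h$, and $\xi_v^*=0$ otherwise. The *block* consists of the nodes at levels $j^*-\kappa,\dots,h+\kappa$ with $d(p_v,p)\le2^{\kappa+4}\ell_v$. To each block coefficient at level $j$, add $s_j(\xi_v^*-\xi_v)$, rounded toward zero to a multiple of $\eta s_jr_j$. Finally, add $C_2s_{j^*}r_{j^*}$ to the coefficient of $v^*$.

The result lies in $\Xi$. There are $O(\omega)$ choices of $v^*$, and $O(1/\eta)$ choices for each of the $O(\omega)$ increments. This proves (i).

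*Verification of (9).* Choose $i\le h$ with $6\ell_i<d(y,p)\le12\ell_i$. Note that $\psi_{v^*}=1$ on $Y$.

If $i\le j^*$, then $\psi_{v^*}(y)=0$. The block increments change $\mu$ uniformly by at most $Cs_{j^*}r_{j^*}$, with $C$ independent of $C_2$. For large $C_2$, the first alternative of (9) holds.

Let $i>j^*$. The final addition can only help, so we ignore it. For $x\in Y$, put
$$a(x)=\sum_v\xi_v(\psi_v(x)-\psi_v(y)),$$
and define $a^*(x)$ in the same way from $\xi^*$. Every term of $a^*(x)$ is nonnegative, and its level-$i$ term is $r_i$. Thus $a^*(x)\ge r_i$.

The block contains every node within $\kappa$ levels of $i$ whose bump is nonzero at $x$ or $y$. Moreover, $s_j/s_i$ lies between $2^{-\eta|j-i|}$ and $2^{\eta|j-i|}$. With $\beta'=\min\{\beta,1-\beta\}$, estimate (1) gives
$$\big|\varphi(x)-\varphi(y)-s_i(a^*(x)-a(x))\big|\le Cs_ir_i\sum_{q\ge0}2^{-\beta'q}\big(2^{\eta q}-1+\eta2^{\eta q}+\mathbf 1\{q>\kappa\}\big).$$
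Choose $\eta$ and $\kappa$ so that this is at most $s_ir_i/8$. Since $i$ is large and $\beta<1$, we also have $|\mu_0(x)-\mu_0(y)|\le r_i/8$.

If $s_i=1$, or if $a\ge r_i/2$ throughout $Y$, then
$$\mu^+(x)-\mu^+(y)\ge(1-s_i)a(x)+s_ia^*(x)-r_i/4\ge r_i/4.$$
This is the second alternative of (9).

Otherwise $i<j_1$, and $a<r_i/2$ somewhere in $Y$. The oscillation of $a$ on $Y$ is at most $Cr_h\le r_i/8$. Hence $\varphi(x)-\varphi(y)\ge s_ir_i/4\ge2g$ for all $x\in Y$, which is the first alternative. ∎

Fix $n$ and $M=T^{\epsilon/4}$. Put $H_h(g)=\sum_{z\in\mathcal V_h}c_z(g,g)$. Call $(h,g)$ *admissible* if
$$h\le\bar j+O(\omega),\qquad r_h\le g\le\Lambda r_h,\qquad ng^2\le\Lambda.$$

***Lemma 7:*** *For every admissible $(h,g)$, there are $O(1)$ deterministic admissible pairs $(h',g')$ with $g'\ge g$ such that, with probability at least $1-\Lambda/M$,*
$$H_h(g)\le\Lambda M^3\Big(\frac Rg+n\Big)+\frac2M\sum_{h'}H_{h'}(g').$$

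*Proof.* If $h$ is too small for Lemma 6, then $H_h(g)\le\Lambda n$. Assume otherwise. We work on the events of Lemma 3, which fail with probability at most $1/T$ in total.

*Step 1: Paths.* For $z\in\mathcal V_h$, apply Lemma 6 at $p_z$. Use level $h-2$ to obtain $\xi^+$ and level $h-6$ to obtain $\xi^-$. Then
$$c_z(g,g;\xi)\le\delta_n\big(X(B(p_z,24\ell_h);\xi^+),\,X(B(p_z,32\ell_h);\xi^-)\big).\tag{10}$$
Join these vectors by a path in $\Xi$,
$$\xi=\xi^0,\ \dots,\ \xi^Q=\xi^-,\ \dots,\ \xi^{2Q}=\xi^+,$$
moving the coordinates in a fixed order. For $Q\ge2^\omega$, each step can be made to change one coefficient by at most $b/K$. Here $b=\Lambda_1g/Q$, and $1\le\Lambda_1\le\Lambda$ does not depend on $Q$. A step changes every gap by at most $b$.

Let $i=h+\lceil\log_2Q\rceil$. Let $\mathcal N$ consist of the nodes at levels $i,\dots,i+33K^2m$, with $m$ from Lemma 3. Their coefficients do not change along any path. They satisfy $2^{-\omega}r_w\ge gQ^{-\beta}/\Lambda$, with $\Lambda$ independent of $Q$. Because $\beta<1$, we can fix $Q=2^{O(\omega)}$ so large that Lemma 4 applies to $b$ and $\mathcal N$.

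Put $g'=(2Q+1)b$, so that $g\le g'\le\Lambda g$. For each $z$, the differences $\xi^q-\xi$ belong to a deterministic family of at most $\Lambda$ vectors. Let $\mathcal B_z$ be the set of nodes that they can involve. Each node belongs to at most $\Lambda$ of the sets $\mathcal B_z$.

*Step 2: Very close decisions occur along each path.* Define
$$F^\rho(\zeta)=\sum_{w\in\mathcal N\text{ interior for }\zeta}c_w^\rho(b,0;\zeta).$$
Let $F_z$ be the part of $F^{1/2}$ with $p_w\in B(p_z,32\ell_h)$. By A4, $\sum_zF_z\le CF^{1/2}$.

For $Q\le q\le2Q$, let $Y_q$ be the ball around $p_z$ whose radius decreases linearly from $32\ell_h$ to $24\ell_h$. We have
$$X(Y_{q+1};\xi^{q+1})\subseteq V(Y_{q+1},b;\xi^q),\qquad X(Y_q;\xi^q)\supseteq U(Y_q,0;\xi^q).$$
Thus (10), the triangle inequality and Lemma 2 give
$$c_z(g,g;\xi)\le K\sum_qF_z(\xi^q).\tag{11}$$

*Step 3: The influence of one step.* For $w\in\mathcal N$, write $P_q=B_w^{q/(4Q)}$ and $Z_q=\hat B_w^{q/(4Q)}$. For any $\zeta\in\Xi$, form the *list* of $\zeta$ by concatenating, over all $w\in\mathcal N$ and $0\le q<2Q$, the sets
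$$J_n\big(V(P_{q+1},b),U(P_q,b)\big)\quad\text{and}\quad J_n\big(U(Z_q,0),U(Z_{q+1},b)\big),$$
evaluated at $\zeta$. Let $L_v(\zeta)$ count the entries in whose round some team that is $b$-good under $\zeta$ touches $v$.

Consider a step from $\zeta=\xi^q$ to $\zeta'=\xi^{q+1}$ that changes the coefficient of $v$. By the triangle inequality, $c_w^{(q+1)/(4Q)}(b,0;\zeta')$ exceeds $c_w^{q/(4Q)}(b,0;\zeta)$ by at most
$$\delta_n\big(V(P_{q+1},b;\zeta'),V(P_q,b;\zeta)\big)+\delta_n\big(U(Z_q,0;\zeta),U(Z_{q+1},0;\zeta')\big).$$
We have $V(P_q,b;\zeta)\supseteq U(P_q,b;\zeta')$ and $U(Z_{q+1},0;\zeta')\supseteq U(Z_{q+1},b;\zeta)$. By Lemma 1, the slots counted in the first term belong to the list of $\zeta'$, and those in the second belong to the list of $\zeta$.

Each counted slot is witnessed by a team whose gap is larger under $\zeta$ than under $\zeta'$. Either this team or a $\zeta$-optimal team must touch $v$. Both teams are $b$-good under $\zeta'$ in the first case, and under $\zeta$ in the second. Writing $v_s$ for the node changed in step $s$, we obtain, for every $q$,
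$$F^{1/2}(\xi^q)\le F^0(\xi)+\sum_{s<2Q}\big(L_{v_s}(\xi^s)+L_{v_s}(\xi^{s+1})\big).\tag{12}$$

Each set in a list has size at most $\delta_n(V(Y,b),U(Z,b))$, for concentric balls $Y\subseteq Z$ whose radii differ by $\ell_w/(4Q)$. Apply Lemma 2 to these balls, using all nodes and a common starting level $h+O(\omega)$. This involves $O(1)$ levels $h'$, and the pairs $(h',g')$ are admissible.

A team that is $b$-good under $\xi^q$ is $g'$-good under $\xi$. Hence the list of $\xi^q$ has at most $\Lambda H'$ entries, where $H'=\sum_{h'}H_{h'}(g';\xi)$. Lemma 3(ii), applied at $\xi$ with gap $g'$, now gives
$$L(\xi^q):=\sum_{v\in\bigcup_z\mathcal B_z}L_v(\xi^q)\le\Lambda_2H'\tag{13}$$
for a deterministic $\Lambda_2\le\Lambda$.

*Step 4: Returning to the original instance.* Fix $\theta\ge M^3n$. Let $E_\theta$ be the event that the conclusions of Lemma 3 hold and
$$H_h(g)\ge\theta,\qquad F^0\le\theta/M,\qquad H'\le M\theta.$$
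On this event, each path falls into one of two cases. If $L_v(\xi^q)\le\theta/(4QM)$ for all $q$ and all $v\in\mathcal B_z$, then (12) keeps $F^{1/2}$ at most $2\theta/M$ along the path, and we use (11). Otherwise we use $c_z\le n$. By (13), both cases give $c_z(g,g;\xi)\le\sum_qG_z(\xi^q)$, where
$$G_z=KF_z\,\mathbf 1\{F^{1/2}\le2\theta/M\}+\frac{4QMn}{\theta}\,\mathbf 1\{L\le\Lambda_2M\theta\}\sum_{v\in\mathcal B_z}L_v.$$
At every point of $\Xi$, we have $\sum_zG_z\le\Lambda(\theta/M+M^2n)$. Sum over $z$, and apply (6) to each possible value of $\xi^q-\xi$. This gives
$$\theta\,\mathbb P(E_\theta)\le\Lambda\,\mathbb E\sum_zG_z(\xi)\le\Lambda\theta/M.$$

Take a union bound over the $O(\log T)$ relevant powers of two for $\theta$. With probability at least $1-\Lambda/M$,
$$H_h(g)\le2\max\{MF^0,\ H'/M,\ M^3n\}.$$
By Lemma 4 and Markov's inequality, $F^0\le M(R/b+n)$ except with probability $\Lambda/M$. Since $b\ge g/\Lambda$, the lemma follows. ∎

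*Proof of Theorem 3.* For $j\le\bar j$, the pair $(j,g_j)$ is admissible with $n=n_j$. Apply Lemma 7 recursively to depth $\lceil4/\epsilon\rceil$. The depth is constant, so all factors $\Lambda$ remain $2^{O(\omega)}$.

By Lemma 3(ii), every count left at the final depth is at most $\Lambda T$, and its coefficient is $O(1/T)$. Thus, with probability at least $1-\Lambda/M$,
$$g_jH_j(g_j)\le\Lambda M^3(R+g_jn_j)\le\Lambda M^3(R+\sqrt T).$$
Sum over the $O(\log T)$ levels and use $R\le BR_\pi$. For large $T$, we have $\Lambda M^3\le T^\epsilon$ and $\Lambda/M\le T^{-\epsilon/5}$. ∎
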